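# Contextual Bandits with Carryover: Learning Optimal Policies When Actions Linger

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a learner sees a random context in each of $T$ rounds, takes one of $K$ actions, and competes with a class of $N$ policies. Each action also moves a hidden state that affects later rewards and forgets its past at rate $e^{-1/\tau}$. Nothing else is known about the dynamics. Testing each policy separately gives regret of order $\sqrt{NT}$, which is useless for large classes. Uniform exploration with off-policy evaluation gives $T^{(\kappa+2)/(\kappa+3)}$, where $\kappa=\tau\ln K$. We give an algorithm, Suffix Convergence Bound Elimination (SCBE), that holds a few policies for long epochs and evaluates all the others on the stretches where their actions coincide. Its regret is $\tilde O(\min\{\sqrt{NT},T^{(\kappa+1)/(\kappa+2)}\})$, and we prove that this rate is optimal. More generally, we determine the minimax regret of every finite policy class up to logarithmic factors, whenever that regret is at least $\sqrt T$. If we know only that the mean reward of each fixed policy converges, we show that the optimal exponent rises to $(\kappa+2)/(\kappa+3)$. We apply the results to habituation and to partially observed Markov decision processes (POMDPs) without rank conditions.

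## 1 Introduction

Many personalized decisions have effects that outlast the round in which they are made. A reminder from a health application makes the next one less effective, and a poor advertisement makes a user less willing to click later. These effects act through a state, such as fatigue, that the decision-maker can neither observe nor model. Contextual bandit algorithms assume that no such state exists.

We study contextual bandits with a hidden state whose memory fades. The learner has one trajectory, with no resets, and competes with the long-run reward of the best policy in a class. Without the hidden state, regret of order $\sqrt{KT\log N}$ is achievable [1, 2, 3]. We ask what replaces this rate when actions carry over. To our knowledge, no matching bounds were known.

There are two existing approaches. The first treats each policy as an arm and holds it until the system settles [4, 5], at a cost polynomial in $N$. The second randomizes every action and reweights recent history [6]. It evaluates all policies at once, but can lose a constant in every round of exploration.

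The difficulty is to combine them. Sharing data between policies calls for many different action sequences. However, each change of policy starts a costly transient, even when both policies are nearly optimal.

Our starting point is the UECB algorithm of Chandak, Bistritz and Bambos [5]. It adds a *convergence bound* to the usual confidence width, so that an unfinished transient still certifies something about the equilibrium. It also uses geometrically growing epochs, so that long waits are spent only on promising actions. We apply the convergence bound to policies that are not being played. If the played policy has agreed with $\pi$ for $j$ rounds, then the system has already spent $j$ rounds converging under $\pi$. SCBE selects a short list of policies that produces enough such agreements for every surviving $\pi$, and holds each entry for one epoch. We prove matching lower bounds and then give two applications.

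### 1.1 Related Work

Policy elimination for contextual bandits is due to Dudík et al. [2]. Agarwal et al. [3] build sparse exploration distributions using a logarithmic potential, and Zanette et al. [7] plan exploration from contexts alone. We use all three ideas, together with the pooled importance weights of Veach and Guibas [8]. These works have no carryover.

Bandits with memory have been studied through policy regret [9], specific state equations [10, 11], and unobserved Markovian arms [12]. Equilibrium bandits [5] allow unknown nonlinear dynamics but have no contexts. Azar et al. [4] compete with $N$ given policies in an unknown MDP, with regret of order $\sqrt{NT}$.

The closest statistical result is that of Hu and Wager [6]. They evaluate one policy in a mixing POMDP by truncating importance weights to a fixed window. With uniformly random actions, their optimal error is $T^{-1/(\kappa+2)}$. They fix the behavior policy, so their upper bound does not count the cost of exploration and their lower bound does not cover adaptive learners. Our Theorem 2 shows that the same quantity is the optimal regret per round.

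Azizzadenesheli et al. [13] obtain $\tilde O(\sqrt T)$ regret against memoryless policies in ergodic POMDPs, under rank conditions that make the hidden model identifiable. Without such conditions, episodic problems can need exponentially many samples because of combination locks [14]. One of our lower bounds uses a lock that leaks. Our complexity measure is related to the spanning capacity of Jia et al. [15], and similar exponents arise in discounted planning [16]. Both of those settings allow resets.

## 2 Problem Formulation

In round $t$, a context $x_t\in\mathcal X$ is drawn from a distribution $D$, independently of the past. The learner sees $x_t$ and chooses $a_t\in[K]$, where $K\ge2$. A reward $r_t\in[0,1]$ and the next hidden state $z_{t+1}$ are then drawn from an unknown kernel given $(z_t,x_t,a_t)$. The learner observes the reward. The state space and the initial state are arbitrary.

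For $\mathbf x\in\mathcal X^j$ and $\mathbf a\in[K]^j$, let $F(z;\mathbf x,\mathbf a)$ be the expected reward in the last of $j$ rounds, when the system starts at $z$ and receives these contexts and actions. The learner knows a sequence $1=\rho_0\ge\rho_1\ge\cdots$ that tends to zero.

**Assumption 1.** For all $j\ge1$, all inputs $(\mathbf x,\mathbf a)$ of length $j$, and all states $z,z'$,
$$|F(z;\mathbf x,\mathbf a)-F(z';\mathbf x,\mathbf a)|\le\rho_j .$$

Let $m$ be the least $j\ge1$ with $\rho_j\le1/T$. Our main example is the *geometric case*
$$\rho_j=\min\{1,Le^{-j/\tau}\},\qquad L\ge1,\qquad \kappa:=\tau\ln K .$$
There $m=O(\log T)$. In this case, asymptotic notation treats $K,L,\tau$ as constants, and $\tilde O$ hides powers of $\log(NT)$.

The learner is given a class $\Pi$ of $N$ maps $\pi:\mathcal X\to[K]$, which we apply to sequences entry by entry. Put $J_j(z,\pi)=\mathbb E_{\mathbf x\sim D^j}F(z;\mathbf x,\pi(\mathbf x))$. Each $J_{j+1}(z,\pi)$ is an average of values $J_j(z',\pi)$. The closed intervals spanned by $J_j(\cdot,\pi)$ are therefore nested, and they have length at most $\rho_j$. Their common point $J(\pi)$ is the long-run reward of $\pi$, and
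$$|J_j(z,\pi)-J(\pi)|\le\rho_j\qquad\text{for all }z,\ j\ge1,\ \pi\in\Pi. \tag{1}$$

The regret is $T\max_\pi J(\pi)-\mathbb E\sum_{t\le T}r_t$. For fixed $D,\Pi,\rho$, let $R^*$ be the minimax regret over all systems that satisfy Assumption 1.

For a distribution $\mu$ on $\Pi$, write $\mu(\mathbf a|\mathbf x)=\mu\{\pi:\pi(\mathbf x)=\mathbf a\}$. Define
$$H(\lambda)=\max_\mu\ \sum_{j=1}^m\ \mathbb E_{\mathbf x\sim D^j}\sum_{\mathbf a\in[K]^j}\min\{1,\ \lambda\rho_{j-1}\,\mu(\mathbf a|\mathbf x)\}.$$
This is an effective number of arms. It counts the action sequences that the class can produce, discounting those that are rare or too long to matter.

The function $H$ is continuous, bounded and nondecreasing. Moreover, $H(\lambda)/\lambda$ is nonincreasing and $H(\lambda)\ge\min\{1,\lambda\}$. Hence there is a unique $\Lambda>0$ with
$$\Lambda^2=T\,H(\Lambda),$$
and it satisfies
$$\Lambda\ge\sqrt T,\qquad TH(\lambda)/\lambda\le\Lambda\quad\text{for all }\lambda\ge\Lambda. \tag{2}$$

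**Theorem 1.** Let $T\ge4m^2$. For every $D$, $\Pi$ and $\rho$:

(a) Under Assumption 1, SCBE has regret $O(\Lambda\, m\log(NT)\log T)$, with an absolute constant. It does not need to know $D$.

(b) $\max\{R^*,\sqrt T\}\ge 2^{-15}\Lambda/m$. This holds even for algorithms that know $D$ and are not restricted to playing policies in $\Pi$.

The next theorem gives the worst case over classes.

**Theorem 2.** Consider the geometric case under Assumption 1.

(a) SCBE has regret $\tilde O\big(\min\{\sqrt{NT},\,T^{(\kappa+1)/(\kappa+2)}\}\big)$. For every $N$, there are $D$ and $\Pi$ for which $\max\{R^*,\sqrt T\}$ has this order up to logarithmic factors.

(b) There is a family of systems with $O(\log T)$ hidden states and $O(\log^2T)$ contexts on which every algorithm has worst-case regret $\Omega\big(T^{(\kappa+1)/(\kappa+2)}/\log T\big)$ against the class of all maps $\mathcal X\to[K]$.

Inequality (1) is the direct analogue of the convergence bound in [5], and it is weaker than Assumption 1. It also makes sense when actions influence contexts, which suggests a second model.

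**Assumption 2.** The law of $x_t$ may depend on $z_t$. There are numbers $J(\pi)$ for which (1) holds, where $J_j(z,\pi)$ is the expected reward in the $j$-th round of following $\pi$ from $z$.

**Theorem 3.** In the geometric case under Assumption 2, regret $\tilde O(T^{(\kappa+2)/(\kappa+3)})$ is achievable. Every algorithm has worst-case regret at least $T^{(\kappa+2)/(\kappa+3)-o(1)}$, even with i.i.d. contexts and $\log N=O(\log^4T)$.

The upper bound in Theorem 3 is a routine use of the estimator of [6], and our contribution there is the lower bound. As $\kappa\to0$, the exponents in Theorems 2 and 3 tend to $1/2$ and $2/3$.

## 3 SCBE Algorithm

We divide time into *blocks* of $m$ rounds. The contexts in a block form a *window* $\mathbf x\sim D^m$. An *epoch* holds one policy for $b$ blocks. We first show how to use the data from a given list of epochs, and then how to choose the list.

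### 3.1 A Fixed List

Fix policies $\pi_1,\dots,\pi_M$, with repetitions allowed, and run one epoch of each. For a target policy $\pi$, let $n_j(\pi,\mathbf x)$ be the number of entries that agree with $\pi$ on the last $j$ contexts of $\mathbf x$.

Using agreements of length $j$ gives bias at most $\rho_j$ and variance proportional to $1/n_j$. We balance the two separately in each window. The product $\rho_{j-1}n_j$ is nonincreasing in $j$. Let the *depth* $d=d(\pi,\mathbf x)$ be the largest $j\in\{1,\dots,m\}$ with $\rho_{j-1}n_j\ge1$, or $0$ if there is none.

A block played by $\pi_i$, with window $\mathbf x$ and last reward $r$, receives the score
$$Y=\begin{cases} r/n_d(\pi,\mathbf x)&\text{if $d\ge1$ and $\pi_i$ agrees with $\pi$ on the last $d$ contexts,}\\ 0&\text{otherwise.}\end{cases}$$
The estimate $\hat J(\pi)$ is the sum of all $Mb$ scores, divided by $b$. Its bias and variance are both controlled by the *width*
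$$W(\pi)=\mathbb E_{\mathbf x}\,w(\pi,\mathbf x),\qquad w(\pi,\mathbf x)=\sum_{j=1}^m\frac{\rho_{j-1}}{1+\rho_{j-1}n_j(\pi,\mathbf x)} .$$

### 3.2 Choosing the List

Widths depend only on contexts, so we can estimate them while playing any surviving policy.

> **Algorithm 1: SCBE**
>
> **Input:** $\Pi$, $T$, $\rho$. Set $\beta=\ln(4NT^2)$ and $A=\Pi$.
>
> **For phases $k=1,2,\dots$, until round $T$:** set $\varepsilon=2^{-k}$ and $b=\lceil4m\beta/\varepsilon\rceil$, and start an empty list.
>
> 1. *Plan.* Run one epoch of any policy in $A$. Let $\hat W(\pi)$ be the average of $w(\pi,\mathbf x)$ over its $b$ windows, computed for the current list. If $\max_{\pi\in A}\hat W(\pi)>\varepsilon$, append a maximizer to the list and repeat this step.
> 2. *Measure.* Run one epoch for each entry of the list. Compute $\hat J(\pi)$ for all $\pi\in A$ from these epochs.
> 3. *Eliminate.* Remove from $A$ every $\pi$ with $\hat J(\pi)<\max_{\pi'\in A}\hat J(\pi')-20\varepsilon$.

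Three features of the algorithm deserve comment:

- Epoch lengths grow geometrically, as in UECB. A transient costs about $m$ per epoch, which is less than $\varepsilon$ per round.
- Every entry of the list is played. Drawing entries at random would add variance that does not average out within an epoch.
- The algorithm never computes $H$ or $\Lambda$. Its running time is polynomial in $N$ and $T$.

## 4 Regret Analysis

We prove Theorem 1(a) through four lemmas, whose proofs are in the appendix. The first shows that a small width gives an accurate estimate, even though the hidden state depends on the policy being held.

**Lemma 1.** Fix a list, a policy $\pi$, and the history before the measurement step. With probability at least $1-2e^{-\beta}$,
$$|\hat J(\pi)-J(\pi)|\le3W(\pi)+2\beta/b+2/T .$$

The second shows that one planning epoch estimates the widths well enough.

**Lemma 2.** Fix $\pi$ and the history before a planning epoch. With probability at least $1-2e^{-\beta}$, we have $|\hat W(\pi)-W(\pi)|\le(W(\pi)+\varepsilon)/2$.

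Each appended policy covers action sequences that were poorly covered before. The function $H$ limits how often this can happen.

**Lemma 3.** Suppose that $M$ entries are appended in one phase within the horizon, and that each has width at least $\varepsilon/3$ just before it is appended. Then $M\le3\Lambda/(2m)$.

Together these lemmas control every phase.

**Lemma 4.** With probability at least $1-1/T$, in every phase all active policies are within $80\varepsilon$ of optimal and the list has at most $3\Lambda/(2m)$ entries.

An epoch then costs $O(m^2\beta)$, whatever its phase. There are $O(\Lambda/m)$ epochs per phase and at most $\log_2T$ phases, which gives Theorem 1(a).

## 5 Applications

### 5.1 Habituation

Let $z_t$ describe a user's fatigue, let $x_t$ be external circumstances, and let the action be whether to send a message. Unlike in [10], the update $z_{t+1}=g(z_t,x_t,a_t)$ is unknown.

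**Proposition 1.** Suppose that the states form a metric space of diameter at most one, $g$ is $e^{-1/\tau}$-Lipschitz in $z$, and the mean reward is $L_0$-Lipschitz in $z$. Then Assumption 1 holds with $L=\max\{1,L_0e^{1/\tau}\}$. If $K=2$ and $\Pi$ has VC dimension $v$, then $\Lambda\le\sqrt{m(m+1)^vT}$.

Finite classes of fixed VC dimension, such as threshold rules, therefore keep $\tilde O(\sqrt T)$ regret for every fixed $\tau$.

### 5.2 Mixing POMDPs

Call a POMDP *$\tau$-mixing* if, under every deterministic memoryless policy, one step of the full state contracts total variation distance by a factor $e^{-1/\tau}$. This is the type of condition used in [6]. The observations serve as contexts.

**Proposition 2.** A $\tau$-mixing POMDP satisfies Assumption 2 with $L=e^{1/\tau}$. If its full state is $(z_t,x_t)$ with i.i.d. contexts as in Section 2, it also satisfies Assumption 1. The systems in Theorem 2(b) are $\tau$-mixing POMDPs with $O(\log^3T)$ states.

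Consequently, for no constant $c>0$ can regret against memoryless policies be bounded by $T^{1-c}$ times a polynomial in $\tau$ and the numbers of states, observations and actions. Mixing alone cannot replace the rank conditions of [13].

## 6 Conclusions

We determined the regret of contextual bandits with fading carryover up to logarithmic factors. The main step was to apply convergence bounds to policies that are not being played, with the waiting time chosen separately in each window. We also found the larger exponent that applies when only the mean reward of each policy is known to converge.

One case is not settled here. For $\tau$-mixing POMDPs whose observations depend on past actions, we show only that the exponent against memoryless policies lies between $(\kappa+1)/(\kappa+2)$ and $(\kappa+2)/(\kappa+3)$. It would also be useful to replace the enumeration of $\Pi$ by an optimization oracle.

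## A Appendix

We use two standard tools.

*Freedman's inequality.* Suppose that martingale differences are bounded by $c$ in absolute value and have total conditional variance at most $V$. Then their sum has absolute value at most $\sqrt{2V\beta}+c\beta$ with probability at least $1-2e^{-\beta}$.

*Change of measure.* In each lower bound, we fix an algorithm with worst-case regret $R$ and use Bernoulli rewards. Let $P_0$ and $P_\theta$ be the laws of the observed history in a null system and in an alternative. Let $\operatorname{avg}$ denote expectation over a prior on $\theta$. Suppose that the conditional reward means are $p_t$ under $P_0$ and $q_t$ under $P_\theta$. The chain rule, the $\chi^2$ bound on KL divergence, and the inequalities of Pinsker and Jensen give
$$\mathrm{KL}(P_0\|P_\theta)\le\mathbb E_0\sum_t\frac{(p_t-q_t)^2}{q_t(1-q_t)},\qquad \operatorname{avg}\mathrm{TV}(P_0,P_\theta)\le\sqrt{\tfrac12\operatorname{avg}\mathrm{KL}(P_0\|P_\theta)} . \tag{3}$$

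### A.1 Lower Bound for Every Class: Proof of Theorem 1(b)

We choose a prior by an optimal design argument in the style of [17], and charge information to regret as in [18]. Suppose, for a contradiction, that $\max\{R,\sqrt T\}<2^{-15}\Lambda/m$.

**The prior.** Put $\lambda=64\Lambda$. Let $H_j$ be the maximum over $\mu$ of the $j$-th summand in $H(\lambda)$. Choose $j$ with $H_j\ge H(\lambda)/m$, and write $\rho=\rho_{j-1}$. For $\mathbf x\sim D^j$, let $\mu$ maximize
$$\mathbb E\sum_{\mathbf a}\ln(1+u),\qquad u=u(\mathbf x,\mathbf a)=\lambda\rho\,\mu(\mathbf a|\mathbf x).$$
Define
$$\delta(\mathbf x,\mathbf a)=\frac{\rho}{1+u},\qquad h=\mathbb E\sum_{\mathbf a}\frac u{1+u},\qquad\Delta=\frac h\lambda .$$
The derivative of the objective in $\mu(\pi)$ is $\lambda\,\mathbb E\,\delta(\mathbf x,\pi(\mathbf x))$, and its $\mu$-average is $h$. By optimality, $\mathbb E\,\delta(\mathbf x,\pi(\mathbf x))\le\Delta$ for all $\pi$, with equality on the support of $\mu$.

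It follows that $\mathbb E\sum_{\mathbf a}u'/(1+u)\le h$ whenever $u'$ is defined from another distribution $\mu'$. Since $\min\{1,u'\}\le2(u+u')/(1+u)$, we obtain $H_j\le4h$. Also $h\le H(\lambda)$. Using (2), $H(\lambda)\ge\Lambda^2/T$, and $\Lambda>2^{15}m\sqrt T\ge2^{16}m^2$, we get
$$h\ge\frac{\Lambda^2}{4mT}\ge64,\qquad 256m\le\frac{\Lambda}{256m}\le T\Delta\le\Lambda . \tag{4}$$

**The systems.** The state records past contexts and actions. The mean reward is $1/2$ in rounds $t<j$. For $t\ge j$, let $(\mathbf x^t,\mathbf a^t)$ be the last $j$ context–action pairs. For $\theta$ in the support of $\mu$, put
$$\delta_t=\delta(\mathbf x^t,\mathbf a^t),\qquad I_t=\mathbf 1\{\mathbf a^t=\theta(\mathbf x^t)\}.$$
The mean reward is $\frac12-\frac{\delta_t}8$ in the null system and $\frac12-\frac{\delta_t}8+\frac{\delta_tI_t}4$ in system $\theta$.

An input of length at least $j$ determines the mean. For an input of length $i<j$, any two means differ by at most $\rho/4\le\rho_i$. Hence Assumption 1 holds. All sums below run over $j\le t\le T$.

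**Information.** In the null system, every policy has value at least $\frac12-\frac\Delta8$. Hence $\mathbb E_0\sum\delta_t\le8R+T\Delta\le9\Lambda$. For $\theta\sim\mu$ and any fixed history,
$$\operatorname{avg}\delta_tI_t=\delta_t\,\mu(\mathbf a^t|\mathbf x^t)\le1/\lambda . \tag{5}$$
All means lie in $[3/8,5/8]$. By (3) and (5),
$$\operatorname{avg}\mathrm{KL}\le\tfrac13\operatorname{avg}\mathbb E_0\sum\delta_t^2I_t\le\frac{9\Lambda}{3\lambda}=\frac3{64},$$
so $\operatorname{avg}\mathrm{TV}<1/4$.

**Regret.** Let $G=\sum\delta(\mathbf x^t,\theta(\mathbf x^t))$ and $Z=G-\sum\delta_tI_t\ge0$. In system $\theta$ we have $J(\theta)=\frac12+\frac\Delta8$, so the regret is at least $\mathbb E_\theta Z/8$.

The mean of $G$ is $(T-j+1)\Delta\ge T\Delta/2$. Its terms are identically distributed in $[0,1]$, and terms at distance $j$ or more are independent. Thus $\operatorname{Var}G\le2m\,\mathbb EG$. Chebyshev's inequality and (4) give
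$$P_0(G<T\Delta/4)\le16m/(T\Delta)\le1/16 .$$
Markov's inequality and (5) give $\operatorname{avg}P_0(\sum\delta_tI_t>T\Delta/8)\le8/h\le1/8$.

Therefore $\operatorname{avg}P_0(Z\ge T\Delta/8)\ge3/4$, and so $\operatorname{avg}P_\theta(Z\ge T\Delta/8)\ge1/2$. This gives $R\ge T\Delta/128\ge2^{-15}\Lambda/m$, a contradiction. ∎

### A.2 Lower Bound for Small Systems: Proof of Theorem 2(b)

Set
$$\gamma=e^{-1/\tau},\qquad j=\Big\lceil\frac{\tau\ln T}{\kappa+2}\Big\rceil+5\ge6,\qquad \eta=\frac1{8j},\qquad\varepsilon=\eta\gamma^j .$$
Contexts are uniform on a set of size $Kj^2$. The prior draws $\theta:\mathcal X\to[K]$ uniformly.

The hidden state is a counter with $z_1=0$. Each round independently has a *leak* with probability $1-\gamma$. If $a_t=\theta(x_t)$ and there is no leak, then $z_{t+1}=\min\{z_t+1,j\}$. Otherwise $z_{t+1}=0$. The mean reward is $\frac12+\eta\mathbf 1\{z_{t+1}=j\}$. Two copies with the same inputs and leaks merge at the first leak, so Assumption 1 holds with $L=1$. Also $J(\theta)=\frac12+\varepsilon$. In the null system, rewards are fair coins.

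Let $I_t$ indicate that $t\ge j$ and the last $j$ actions all agree with $\theta$. Condition on everything before these $j$ rounds. Changing the leaks within them changes the likelihood of the observations by a factor of at most
$$\Big(\frac{1+2\eta}{1-2\eta}\Big)^j\le e^{2/3}<2 .$$
The posterior probability that none of these rounds has a leak is therefore at most $2\gamma^j$. So, given the observed history and $(x_t,a_t)$, the mean of $r_t$ under $P_\theta$ lies in $[\frac12,\frac12+\min\{\eta,2\varepsilon I_t\}]$.

For a fixed history, $\operatorname{avg}I_t\le K^{-s}$, where $s$ is the number of distinct contexts among the last $j$. Each of these contexts repeats an earlier one among them with conditional probability at most $1/(Kj)$. Hence
$$\operatorname{avg}\mathbb E_0I_t\le\Big(\frac1K+\frac1{Kj}\Big)^j\le eK^{-j}<\frac18 .$$
Our choice of $j$ gives $T\gamma^{2j}K^{-j}\le1$. By (3),
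$$\operatorname{avg}\mathrm{KL}\le20e\,\varepsilon^2TK^{-j}\le j^{-2}\le1/36,$$
so $\operatorname{avg}\mathrm{TV}<1/8$. Thus $\operatorname{avg}\mathbb E_\theta\sum_tI_t\le T/4$, and
$$R\ge\varepsilon T-2\varepsilon\cdot\frac T4\ge\frac{\gamma^6}{16j}\,T^{(\kappa+1)/(\kappa+2)} .\qquad∎$$

### A.3 Proof of Theorem 3

Write $\sigma=(\kappa+2)/(\kappa+3)$, $\gamma=e^{-1/\tau}$ and $j=\lceil\tau\ln T/(\kappa+3)\rceil$.

**Upper bound.** Let $\zeta=T^{-1/(\kappa+3)}$, so that $\rho_j\le L\zeta$ and $K^j\le K\zeta^{-\kappa}$. Play uniformly at random for $\ell=\lceil K^j\beta/\zeta^2\rceil$ stretches of $j$ rounds. For a policy $\pi$, score a stretch by $K^j$ times its last reward if all its actions agree with $\pi$, and by zero otherwise.

The score is at most $K^j$. Given the state $z$ at the start of the stretch, it has mean $J_j(z,\pi)$ and second moment at most $K^j$. By Freedman's inequality, with probability at least $1-1/T$, every policy's average score is within $(L+3)\zeta$ of $J(\pi)$. Committing to the best score gives regret at most $j\ell+2(L+3)\zeta T+m+2=\tilde O(T^\sigma)$.

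**Lower bound.** We build a system that charges for changes of policy and reveals almost nothing while a policy is held. Let $T$ be large, and set
$$k=\Big\lceil\frac{\ln T}{\ln\ln T}\Big\rceil,\quad n=j+k,\quad Q=\lceil\ln^4T\rceil,\quad\alpha=\frac\gamma{16},\quad\varepsilon=\frac{\gamma^n}{16}.$$
Then $(j^2/Q)^k\le1/T$, $(2k/Q)^k\le1/T$ and $\varepsilon T=T^{\sigma-o(1)}$. Contexts are i.i.d. uniform on $[Q]$. The class $\Pi$ contains all maps $[Q]\to[K]$, and $\theta$ is uniform on $\Pi$.

The state records all past contexts and actions. Let $S_t\in\Pi$ map each context to the last action taken on it before round $t$, or to $1$ if there is none. Let $c_t=\mathbf 1\{a_t\ne S_t(x_t)\}$ indicate a *change*, and let $C=\sum_{t\le T}c_t$.

*The toll.* Put $f_1=0$. For $t\ge2$, put $f_t=c_{t-1}-c_t'-2s_t$, where
$$c'_t=\mathbf 1\{a_t\ne S_{t-1}(x_t)\},\qquad s_t=\mathbf 1\{x_t=x_{t-1},\ a_t\ne a_{t-1}\}.$$
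We claim that
$$c_t-c_t'-2s_t\le-c_{t-1}\mathbf 1\{x_t=x_{t-1}\}.$$
If the right side is zero, then $S_t(x_t)=S_{t-1}(x_t)$, so $c_t=c'_t$. Otherwise, either $a_t=a_{t-1}$, which gives $c_t=0$ and $c'_t=1$, or else $s_t=1$. This proves the claim. Each context equals the previous one with conditional probability $1/Q$, so summing gives
$$\mathbb E\sum_tf_t\le2-\mathbb EC/Q \tag{6}$$
for every way of choosing actions.

*The bonus.* For inputs of length $n$, define
$$B(\mathbf x,\mathbf a)=\prod_{i\le j}\mathbf 1\{a_i=\theta(x_i)\}\prod_{j<i\le n}\frac{K\mathbf 1\{a_i=\theta(x_i)\}-1}{K-1},\qquad q(\pi)=\mathbb E_{\mathbf x}B(\mathbf x,\pi(\mathbf x)).$$
Put $g_t=0$ for $t<n$. For $t\ge n$, let $(\mathbf x^t,\mathbf a^t)$ be the last $n$ pairs, let $S=S_{t-n+1}$, and put
$$g_t=q(S)+B(\mathbf x^t,\mathbf a^t)-B(\mathbf x^t,S(\mathbf x^t))\in[-3,3].$$
The mean reward is $\frac12+\alpha f_t$ in the null system and $\frac12+\alpha f_t+\varepsilon g_t$ in system $\theta$. All means lie in $[1/8,7/8]$.

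*Verification of Assumption 2.* Follow $\pi$ for $i$ rounds from any state, ending in round $t$. If $i\ge2$, then $s_t=0$. Also $\mathbb Ec_{t-1}=\mathbb Ec'_t$, because $x_{t-1}$ and $x_t$ are independent of $S_{t-1}$. So $\mathbb Ef_t=0$. If $i\ge n$, then $\mathbf x^t$ is independent of $S$, so $\mathbb Eg_t=q(\pi)$.

Set $J(\pi)=\frac12+\varepsilon q(\pi)$. The error in (1) is zero for $i\ge n$, at most $4\varepsilon\le\gamma^i$ for $2\le i<n$, and at most $3\alpha+4\varepsilon\le\gamma$ for $i=1$. In particular, $J(\theta)=\frac12+\varepsilon$. The null system satisfies (1) with $J\equiv\frac12$, so (6) gives
$$\mathbb E_0C\le Q(R/\alpha+2). \tag{7}$$

*Information.* Fix a history and average over $\theta$. We have $|q(S)|\le|y|^k$, where $y$ is the mean of $Q$ independent centered variables in $[-1,1]$. Integrating Hoeffding's bound $P(|y|>s)\le2e^{-Qs^2/2}$ gives $\operatorname{avg}q(S)^2\le2(2k/Q)^k\le2/T$.

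If there is no change in the last $n$ rounds, the two $B$ terms cancel. Otherwise, each has mean square at most $K^{k-j}$, unless the first $j$ contexts of $\mathbf x^t$ contain at least $k$ repeats. That exception has probability at most $\binom jk(j/Q)^k\le1/T$. Each change affects at most $n$ values of $t$, so
$$V:=\operatorname{avg}\mathbb E_0\sum_tg_t^2\le12+6K^{k-j}\min\{T,\ n\,\mathbb E_0C\}.$$
In particular, $V=o(T)$. By (3), $\operatorname{avg}\mathrm{KL}\le10\varepsilon^2V$.

*Regret.* If $R\ge T^\sigma/(K^knQ\ln T)=T^{\sigma-o(1)}$, we are done. Otherwise, (7) and $\varepsilon^2K^{-j}\le T^{-\sigma}$ give $\varepsilon^2V=o(1)$. By Cauchy–Schwarz and (3),
$$\operatorname{avg}\mathbb E_\theta\sum_t|g_t|\le\sqrt{TV}+3T\operatorname{avg}\mathrm{TV}=o(T).$$
Applying (6) in system $\theta$ yields $R\ge\varepsilon T-2\alpha-o(\varepsilon T)=T^{\sigma-o(1)}$. ∎

### A.4 Proof of Lemma 1

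If $d<m$, then $\rho_dn_{d+1}<1$, so term $d+1$ of $w$ is at least $\rho_d/2$. If $d=m$, then $\rho_d\le1/T$. If $d\ge1$, then $\rho_{d-1}n_d\ge1$, so term $d$ is at least $1/(2n_d)$. Hence
$$\rho_d\le2w+1/T,\qquad\text{and}\qquad 1/n_d\le2w\ \text{ when }d\ge1. \tag{8}$$

Let $\omega_i(\mathbf x)$ be the factor that multiplies $r$ in the score of a block played by $\pi_i$. If $d\ge1$, then $\sum_i\omega_i=1$ and $\sum_i\omega_i^2=1/n_d$. If $d=0$, all these factors vanish.

Condition on the full past before such a block, including its initial hidden state $z$. Its window is a fresh draw from $D^m$, so the conditional mean of its score is
$$\mathbb E_{\mathbf x}\big[\omega_i(\mathbf x)F(z;\mathbf x,\pi_i(\mathbf x))\big].$$
When $\omega_i(\mathbf x)>0$, the inputs $(\mathbf x,\pi_i(\mathbf x))$ and $(\mathbf x,\pi(\mathbf x))$ share their last $d$ pairs. Both $F(z;\mathbf x,\pi_i(\mathbf x))$ and $F(z_1;\mathbf x,\pi(\mathbf x))$ are averages, over starting states, of $F$ on that common suffix. By Assumption 1, they differ by at most $\rho_d$, whatever $z$ is.

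Sum over the blocks and divide by $b$. Windows with $d=0$ contribute an error of at most $1=\rho_0$. Therefore
$$\Big|\frac1b\sum\mathbb E[Y\mid\text{past}]-J_m(z_1,\pi)\Big|\le\mathbb E_{\mathbf x}\rho_d\le2W(\pi)+\frac1T .$$
By (1), replacing $J_m(z_1,\pi)$ with $J(\pi)$ adds at most $1/T$.

Scores lie in $[0,1]$. By (8), their total conditional variance is at most $b\,\mathbb E_{\mathbf x}\sum_i\omega_i^2\le2bW(\pi)$. Freedman's inequality bounds the remaining error by
$$2\sqrt{W(\pi)\beta/b}+\beta/b\le W(\pi)+2\beta/b .\qquad∎$$

### A.5 Proof of Lemma 2

Given the past, the $b$ values $w(\pi,\mathbf x)$ are i.i.d. in $[0,m]$, with mean $W=W(\pi)$ and variance at most $mW$. With the stated probability, Freedman's inequality gives
$$|\hat W-W|\le\sqrt{2mW\beta/b}+m\beta/b\le W/2+2m\beta/b\le(W+\varepsilon)/2 .\qquad∎$$

### A.6 Proof of Lemma 3

Assume $M\ge1$. Associate with a list the potential
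$$\Psi=\sum_{j=1}^m\mathbb E_{\mathbf x\sim D^j}\sum_{\mathbf a}\ln\big(1+\rho_{j-1}\,\#\{i:\pi_i(\mathbf x)=\mathbf a\}\big).$$
It starts at zero. Since $\ln(1+y)\ge y/2$ on $[0,1]$, appending $\pi$ increases it by
$$\sum_{j=1}^m\mathbb E\ln\Big(1+\frac{\rho_{j-1}}{1+\rho_{j-1}n_j(\pi,\mathbf x)}\Big)\ge\frac{W(\pi)}2\ge\frac\varepsilon6 .$$
We have $M\le T$, and $\ln(1+y)\le\beta\min\{1,y\}$ for $0\le y\le T$. Taking $\mu$ to be the empirical distribution of the final list shows that $\Psi\le\beta H(M)$. Hence $M\varepsilon\le6\beta H(M)$.

The $M$ planning epochs fit within the horizon, so $Mbm\le T$ and $\varepsilon\ge4m^2\beta M/T$. Combining the two bounds,
$$(mM)^2\le\tfrac32TH(M)\le\tfrac32TH(mM).$$
Either $mM<\Lambda$, or (2) applies and gives $mM\le\frac32\Lambda$. ∎

### A.7 Proof of Lemma 4

There are at most $T$ completed planning epochs and at most $T$ completed measurement steps. The bounds of Lemmas 1 and 2 hold in all of them, for every policy, except with probability $4NTe^{-\beta}=1/T$. We work on this event.

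An appended policy has $\hat W>\varepsilon$, and hence $W>\varepsilon/3$. Lemma 3 then bounds the length of the list.

When planning stops, every active policy has $\hat W\le\varepsilon$, and hence $W\le3\varepsilon$. In a completed phase $b\le T$, so $2/T\le2\beta/b\le\varepsilon/2$. By Lemma 1, the estimates of all active policies are accurate to $10\varepsilon$. An optimal policy is therefore never removed, and every survivor is within $40\varepsilon$ of optimal. The next phase halves $\varepsilon$, which gives the bound $80\varepsilon$. In the first phase this bound is trivial. ∎

### A.8 Proof of Theorem 1(a)

The policy $\pi$ and the length $\ell$ of an epoch, truncated at the horizon, are determined when it starts. By (1), its conditional expected reward is at least
$$\ell J(\pi)-\sum_{j=1}^{\ell}\rho_j\ge\ell J(\pi)-m-\ell/T .$$
Charge the epoch $m+\ell\,(\max_{\pi'}J(\pi')-J(\pi))$. The regret is at most one plus the expected total charge. Every complete epoch has at least $m$ rounds, so the total charge never exceeds $3T$. The failure event of Lemma 4 thus contributes at most $3$.

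On the event of Lemma 4, the bound $b\le5m\beta/\varepsilon$ shows that each charge is at most
$$m+80\varepsilon bm\le401m^2\beta .$$
A phase whose list has $M$ entries contains at most $2M+1\le4\Lambda/m$ epochs, where we used $m\le\sqrt T\le\Lambda$. Completing phase $k$ takes at least $4\cdot2^k$ rounds, so at most $\log_2T$ phases begin. The regret is therefore at most $1604\,m\beta\Lambda\log_2T+4$. ∎

### A.9 Proof of Theorem 2(a)

Let $p=\kappa/(\kappa+1)$. The $j$-th summand of $H(\lambda)$ is at most $\min\{N,K^j,\lambda\rho_{j-1}\}$. Since $K=e^{\kappa/\tau}$,
$$\min\{K^{j-1},\lambda\rho_{j-1}\}\le K^{(j-1)(1-p)}\big(\lambda Le^{-(j-1)/\tau}\big)^p=(L\lambda)^p .$$
Thus $\Lambda^2\le mT\min\{N,K(L\Lambda)^p\}$. As $1/(2-p)=(\kappa+1)/(\kappa+2)$, Theorem 1(a) gives the upper bound.

For the lower bound, let $D$ be uniform on $[K]^N$, and let the $i$-th policy return the $i$-th coordinate. For $1\le\lambda\le T$, put $j=1+\lfloor\tau\ln\lambda/(\kappa+1)\rfloor$. Then $K^j\ge\lambda^p$ and $\rho_{j-1}\ge\lambda^{p-1}>1/T$, so $j\le m$.

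Let $\mu$ be uniform on $n=\min\{N,K^j\}$ of the policies. Their action sequences on $\mathbf x\sim D^j$ are independent and uniform on $[K]^j$. The expected number of distinct sequences is at least $n-\binom n2K^{-j}\ge n/2$. Each contributes at least $\min\{1,\lambda\rho_{j-1}/n\}$ to $H(\lambda)$, so
$$H(\lambda)\ge\tfrac12\min\{N,\lambda^p\}.$$
Taking $\lambda=\Lambda$ gives $\Lambda\ge\min\{\sqrt{NT/2},(T/2)^{(\kappa+1)/(\kappa+2)}\}$. This also holds trivially if $\Lambda>T$. Theorem 1(b) completes the proof. ∎

### A.10 Proofs of Propositions 1 and 2

*Proposition 1.* After $j-1$ common inputs, two states are at distance at most $e^{-(j-1)/\tau}$. The Lipschitz bound on the mean reward gives Assumption 1. By the Sauer–Shelah lemma, a class of VC dimension $v$ produces at most $(j+1)^v$ action sequences on $j$ contexts. Hence $H\le m(m+1)^v$, and the bound on $\Lambda$ follows. ∎

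*Proposition 2.* Under a fixed policy, the laws of the full state after $j-1$ steps from any two starting points are within $e^{-(j-1)/\tau}$ in total variation. The nested interval argument of Section 2 then gives (1).

With i.i.d. contexts, apply the mixing condition to the full states $(z,x)$ and $(z',x)$ under the constant policy $a$. It shows that the kernel from $z_t$ to $z_{t+1}$ contracts total variation by $e^{-1/\tau}$ for every $(x,a)$. Composing $j-1$ such kernels gives Assumption 1.

Finally, in Section A.2 every state and action leads to counter zero and a fresh context with probability at least $1-e^{-1/\tau}$. Those systems are therefore $\tau$-mixing, and they have $(j+1)Kj^2=O(\log^3T)$ full states. ∎
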